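\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{A short proof of the weak law of large numbers\\ for the friendship paradox index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The friendship paradox index $\F_n$ of a graph is the average amount by which the mean degree of a node's neighbors exceeds the node's own degree. We consider a random geometric graph on the circle whose node density $f$ is positive with a bounded fourth derivative, and whose radius satisfies $r_n\to0$ and $nr_n\to\infty$. In this setting Yuan (2026) showed, by a long moment computation, that $\F_n/\E[\F_n]\to1$ in probability. We give a short proof under the same assumptions. The expectation comes from an exact identity. The variance comes from a deterministic bound on the effect of deleting a node, combined with the Efron--Stein inequality. We also correct the accompanying formula $\E[\F_n]=\frac{nr_n^3}{3}\int_0^1(f')^2+\frac14+o(1)$. It holds if and only if $f$ is uniform or $nr_n^5\to0$. In the remaining cases there is a further term of order $nr_n^5$, whose coefficient we compute.
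\end{abstract}

\section{Introduction}

On average, the friends of a person have more friends than that person does. This observation of Feld \cite{F91} is called the friendship paradox. Cantwell, Kirkley and Newman \cite{CKN21} measure it at a node by subtracting the degree of the node from the mean degree of its neighbors. The average of these differences over the $n$ nodes of a graph is the friendship paradox index $\F_n$.

The size of the paradox has been studied in several random graph models. Poisson random graphs and configuration models are treated in \cite{CKN21}, and sparse, locally tree-like graphs in \cite{HHP25}. In a random geometric graph (RGG), the nodes are independent points with a density $f$, and two nodes are joined when they lie within distance $r_n$. Yuan \cite{Y24} found the limiting distribution of $\F_n$ in a dense uniform RGG.

The work closest to ours is Yuan's later paper \cite{Y26}, on RGGs on the circle with a smooth positive density, $r_n\to0$ and $nr_n\to\infty$ (Assumption \ref{ass} below). Its main result, Theorem 5.1 there, states that $\F_n/\E[\F_n]\to1$ in probability and that
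\begin{equation}\label{printed}
\E[\F_n]=\frac{nr_n^3}{3}\int_0^1[f'(x)]^2dx+\frac14+o(1).
\end{equation}
The proof, which is the only one we know of, expands each reciprocal degree around its conditional mean and then estimates mixed moments of subgraph counts. It rests on twelve lemmas, one of which is divided into 37 cases.

In this paper we give a proof in which the reciprocal degrees are never approximated. It has two parts.

For the expectation, we condition on the location of a node and on its set of neighbors. The conditional mean of the local index is then an affine function of the degree (when the degree is positive), and so it can be averaged exactly. This conditioning is a standard device; see \cite{DBO26} for its use with clustering coefficients. An affine dependence on the degree also appears in the limit of the average nearest neighbor degree found by P\u{a}tularu and van der Hoorn \cite[Proposition 3.6]{PH26} for uniform RGGs with bounded mean degree.

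For the variance, we show that the squared changes in $n\F_n$ caused by deleting one node sum to at most a constant times $d_{\max}\,n\F_n+n$, where $d_{\max}$ is the maximum degree. This holds for every configuration of the points, and it is the new ingredient of the proof. Since $d_{\max}$ is much smaller than $n$, the Efron--Stein inequality then gives the weak law. The argument starts from the sum-of-squares formula for $\F_n$ in \cite{CKN21}. Bounding the Efron--Stein sum by the functional itself is the self-bounding method described in \cite{BLM13}, and earlier applications of the Efron--Stein inequality to RGGs include \cite{BB16,PY25}.

We obtain the weak law under exactly the assumptions of \cite{Y26}. Formula (\ref{printed}), however, is not true in that generality. We prove that it holds when $f$ is uniform or $nr_n^5\to0$, and that it fails otherwise. It becomes true throughout Assumption \ref{ass} once its first term is multiplied by $1+O(r_n^2)$. The three sparsity regimes described in \cite{Y26} are therefore unchanged.

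Section \ref{pre} contains the definitions and the statements of two lemmas. The expectation is computed in Section \ref{sec:mean} and the variance is bounded in Section \ref{sec:var}. Section \ref{sec:wlln} deduces the weak law, and Section \ref{sec:lem} proves the lemmas.

\medskip

Notations: We write $i\sim j$ when nodes $i$ and $j$ are adjacent, and $\sum_{j\sim i}$ for a sum over the neighbors $j$ of $i$. Empty sums are zero. The graph $\G-k$ is obtained from $\G$ by deleting node $k$ and its edges. The indicator of an event $E$ is $I[E]$. Constants in $O(\cdot)$ depend only on $f$.

\section{Preliminaries}\label{pre}

Let $\G$ be a simple graph on $\{1,\dots,n\}$ with adjacency matrix $A$, degrees $d_i=\sum_jA_{ij}$ and maximum degree $d_{\max}$.

\begin{Definition}
Put $\Delta_i=\frac1{d_i}\sum_{j\sim i}(d_j-d_i)$ if $d_i\ge1$, and $\Delta_i=0$ if $d_i=0$. Let $S(\G)=\sum_i\Delta_i$. The friendship paradox index of $\G$ is $\F_n=S(\G)/n$.
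\end{Definition}

As observed in \cite{CKN21}, pairing the two orientations of each edge gives
\begin{equation}\label{edge}
S(\G)=\sum_i\sum_{j\sim i}\Big(\frac{d_j}{d_i}-1\Big)=\frac12\sum_i\sum_{j\sim i}\frac{(d_i-d_j)^2}{d_id_j}.
\end{equation}
Thus $S(\G)\geq0$. Also $S(\G)\le n^2$, because $\Delta_i\le n$.

\begin{Definition}
Let $f$ be a probability density on $[0,1]$, let $r_n\in[0,1/2]$, and let $X_1,\dots,X_n$ be independent with density $f$. In the random geometric graph $\G_n(f,r_n)$, distinct nodes $i$ and $j$ are adjacent if and only if $\min\{|X_i-X_j|,1-|X_i-X_j|\}\le r_n$.
\end{Definition}

We regard the points as lying on the circle $\mathbb{R}/\mathbb{Z}$. The following is Assumption 1 of \cite{Y26}.

\begin{Assumption}\label{ass}
The graph is $\G_n(f,r_n)$ with $r_n\to0$ and $nr_n\to\infty$. The density extends to a $1$-periodic function on $\mathbb{R}$, also denoted by $f$, which is bounded away from zero and has a bounded fourth derivative.
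\end{Assumption}

We often abbreviate $r_n$ to $r$, and we set
\[
p(x)=\int_{x-r}^{x+r}f(y)\,dy .
\]
Given $X_i=x$, the degree $d_i$ is binomial with parameters $n-1$ and $p(x)$. Under Assumption \ref{ass}, the ratio $p(x)/r$ lies between two positive constants.

The only external result we need is the Efron--Stein inequality \cite{ES81,S86}, in the form given in \cite[Theorem 3.1]{BLM13}. Let $Z$ be a square-integrable function of independent random variables $X_1,\dots,X_n$, and for each $k$ let $Z_k$ be a square-integrable function of $(X_i)_{i\ne k}$. Then
\begin{equation}\label{ES}
\Var(Z)\le\sum_{k=1}^n\E\big[(Z-Z_k)^2\big].
\end{equation}

Our first lemma controls the sum in (\ref{ES}). It involves no randomness.

\begin{Lemma}\label{lem:del}
Let $\G$ be a graph on $n$ nodes in which the neighbors of each node can be partitioned into at most two cliques. Then
\[
\sum_{k=1}^n\big(S(\G)-S(\G-k)\big)^2\le324\,d_{\max}\,S(\G)+6n .
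\]
\end{Lemma}

Every realization of $\G_n(f,r)$ satisfies this hypothesis. Indeed, the neighbors of $k$ in the arc $[X_k-r,X_k]$ form a clique, and so do the remaining neighbors, which lie in $[X_k,X_k+r]$.

The second lemma is a Taylor expansion for the continuous analogue of (\ref{edge}),
\begin{equation}\label{H}
H(r)=\int_0^1\int_{x-r}^{x+r}\Big(\frac{p(y)}{p(x)}-1\Big)f(x)f(y)\,dy\,dx .
\end{equation}
Its coefficients are
\[
\tau_f=\frac13\int_0^1(f')^2,\qquad
\sigma_f=\frac{23}{180}\int_0^1(f'')^2+\frac1{27}\int_0^1\frac{(f')^4}{f^2}.
\]
Both are zero when $f$ is uniform, and both are positive otherwise.

\begin{Lemma}\label{lem:H}
If $f$ is as in Assumption \ref{ass}, then $H(r)=\tau_fr^3-\sigma_fr^5(1+O(r))$ as $r\to0$.
\end{Lemma}

The value of $\sigma_f$ plays no part in the weak law. We use it only to decide when (\ref{printed}) fails.

\section{The expectation of the friendship paradox index}\label{sec:mean}

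\begin{Proposition}\label{prop:mean}
Under Assumption \ref{ass},
\[
\E[\F_n]=\tau_fnr_n^3-\sigma_fnr_n^5\big(1+O(r_n)\big)+\frac14+o(1).
\]
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
By symmetry, $\E[\F_n]=\E[\Delta_1]$. Take $n$ so large that $r<1/3$ and $\sup_xp(x)\le1/2$. Fix $x$, write $\Prob_x$ and $\E_x$ for probability and expectation given $X_1=x$, and put $p=p(x)$. Define
\[
\alpha=\Prob_x(A_{23}=1\mid A_{12}=1,\,A_{13}=0),\qquad
\beta=\Prob_x(A_{23}=0\mid A_{12}=A_{13}=1).
\]

Condition further on the set of neighbors of node $1$, and suppose it has size $m\ge1$. The points $X_2,\dots,X_n$ remain independent. Each neighbor has the law $f$ conditioned on the arc $[x-r,x+r]$, and each non-neighbor has the law $f$ conditioned on the complement. For a neighbor $j$,
\[
d_j-d_1=\sum_{l\ne1,j}(1-A_{1l})A_{jl}-\sum_{l\ne1,j}A_{1l}(1-A_{jl})
\]
therefore has conditional mean $(n-1-m)\alpha-(m-1)\beta$. Since $\Delta_1$ is the average of these $m$ differences, it has the same conditional mean. At $m=0$ this expression equals $(n-1)\alpha+\beta$, whereas $\Delta_1=0$. Averaging over the binomial law of $d_1$, we get the exact identity
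\begin{equation}\label{exact}
\E_x[\Delta_1]=(n-1)\big[(1-p)\alpha-p\beta\big]+\beta-(1-p)^{n-1}\big[(n-1)\alpha+\beta\big].
\end{equation}

We evaluate the three terms. Computing $\Prob_x(A_{23}=1\mid A_{12}=1)$ once by conditioning on $A_{13}$ and once by conditioning on $X_2$ gives
\begin{equation}\label{twoways}
(1-p)\alpha+p(1-\beta)=\int_{x-r}^{x+r}\frac{p(y)}{p(x)}f(y)\,dy .
\end{equation}
Subtracting $p=\int_{x-r}^{x+r}f(y)\,dy$ from both sides shows that the first term of (\ref{exact}) integrates against $f(x)\,dx$ to $(n-1)H(r)$.

A neighbor of node $1$ has density $f/p=(1+O(r))/(2r)$ on $[x-r,x+r]$. As $r<1/3$, neighbors at $x+s$ and $x+s'$ are non-adjacent exactly when $|s-s'|>r$. This region covers one quarter of the square $[-r,r]^2$. Hence $\beta=\frac14+O(r)$, uniformly in $x$.

Finally, (\ref{twoways}) gives $\alpha=O(r)$. The last term of (\ref{exact}) is thus $O\big((nr+1)e^{-cnr}\big)=o(1)$, uniformly in $x$, for a constant $c>0$. Altogether,
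\[
\E[\F_n]=(n-1)H(r)+\tfrac14+o(1),
\]
and Lemma \ref{lem:H} finishes the proof.
\end{proof}

The proof explains the constant $1/4$. It is the limiting probability that two neighbors of a node are not adjacent to each other.

\section{The variance of the friendship paradox index}\label{sec:var}

The following bound does not require Assumption \ref{ass}.

\begin{Proposition}\label{prop:var}
For any density $f$, any $r_n\in[0,1/2]$ and any $n\ge2$, the index of $\G_n(f,r_n)$ satisfies
\[
\Var(\F_n)\le324\Big(2\rho+\frac{4\log n}{n}\Big)\E[\F_n]+\frac{330}{n},
\qquad\text{where }\rho=\sup_xp(x).
\]
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Write $\G=\G_n(f,r_n)$ and $S=S(\G)=n\F_n$. Since $S(\G-k)$ does not depend on $X_k$, inequality (\ref{ES}) and Lemma \ref{lem:del} give
\[
\Var(S)\le324\,\E[d_{\max}S]+6n .
\]
Let $t=2n\rho+4\log n$. We have $\E[e^{d_i}]\le(1+(e-1)\rho)^{n-1}\le e^{2n\rho}$, so
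\[
\Prob(d_{\max}>t)\le ne^{2n\rho-t}=n^{-3}.
\]
As $S\ge0$ and $d_{\max}S\le n^3$, it follows that $\E[d_{\max}S]\le t\,\E[S]+1$. Hence $\Var(S)\le324\,t\,\E[S]+330n$. Now divide by $n^2$.
\end{proof}

\section{The WLLN for the friendship paradox index}\label{sec:wlln}

\begin{Theorem}\label{main}
Under Assumption \ref{ass}, for every $\epsilon>0$,
\begin{equation}\label{wlln}
\lim_{n\to\infty}\Prob\left(\left|\frac{\F_n}{\E[\F_n]}-1\right|>\epsilon\right)=0,
\end{equation}
and
\begin{equation}\label{mean}
\E[\F_n]=\big(1+O(r_n^2)\big)\frac{nr_n^3}{3}\int_0^1[f'(x)]^2dx+\frac14+o(1).
\end{equation}
The factor $1+O(r_n^2)$ can be omitted, which gives (\ref{printed}), if and only if $f$ is uniform or $nr_n^5\to0$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\sigma_f=0$ whenever $\tau_f=0$, Proposition \ref{prop:mean} gives (\ref{mean}). It also shows that (\ref{printed}) is equivalent to $\sigma_fnr_n^5\to0$, which proves the last assertion.

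By (\ref{mean}), $\E[\F_n]\ge1/5$ for large $n$. Since $\rho=O(r_n)$, Proposition \ref{prop:var} yields
\[
\frac{\Var(\F_n)}{(\E[\F_n])^2}=O\Big(r_n+\frac{\log n}{n}\Big)=o(1),
\]
and (\ref{wlln}) follows from Chebyshev's inequality.
\end{proof}

For example, a nonuniform $f$ with $r_n=n^{-1/10}$ is allowed by Assumption \ref{ass}, and then $\E[\F_n]-\tau_fnr_n^3-\frac14$ is asymptotic to $-\sigma_f\sqrt n$. The discrepancy with \cite{Y26} arises in the proof of Proposition 3.1 there. A remainder of order $r_n^5$ is recorded as $o(1)$ in a quantity that is afterwards multiplied by $n$.

The three regimes identified in \cite{Y26} follow at once from (\ref{wlln}) and (\ref{mean}).

\begin{Corollary}
Under Assumption \ref{ass}, the following limits hold in probability.
\begin{enumerate}
\item If $f$ is uniform or $nr_n^3\to0$, then $\F_n\to\frac14$.
\item If $nr_n^3\to\lambda\in(0,\infty)$, then $\F_n\to\lambda\tau_f+\frac14$.
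\item If $f$ is nonuniform and $nr_n^3\to\infty$, then $\F_n/(nr_n^3)\to\tau_f>0$.
\end{enumerate}
\end{Corollary}

\section{Proof of lemmas}\label{sec:lem}

\subsection{Proof of Lemma \ref{lem:del}}

If $s$ neighbors of $k$ form a clique, each of them is adjacent to $k$ and to the other $s-1$, and so has degree at least $s$. The hypothesis therefore implies
\begin{equation}\label{clique}
\sum_{i\sim k}\frac1{d_i}\le2\qquad\text{for every node }k.
\end{equation}
We use nothing else about the graph. Put
\[
u_i=\sum_{j\sim i}\Big(\frac1{d_i}+\frac1{d_j}\Big)|d_i-d_j| .
\]
By (\ref{clique}), the weights $1/d_i+1/d_j$ in this sum add up to at most $3$. The Cauchy--Schwarz inequality and (\ref{edge}) give
\begin{equation}\label{usq}
\sum_iu_i^2\le3\sum_i\sum_{j\sim i}(d_i+d_j)\frac{(d_i-d_j)^2}{d_id_j}\le12\,d_{\max}\,S(\G).
\end{equation}

Fix $k$, and for $i\ne k$ let $d_i'=d_i-A_{ik}$ be the degree of $i$ in $\G-k$. If $i$ and $j$ are adjacent in $\G-k$, then $d_i'\ge1$ and
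\[
\frac{d_j}{d_i}-\frac{d_j'}{d_i'}=\frac{A_{jk}}{d_i}-\frac{A_{ik}\,d_j'}{d_id_i'} .
\]
Sum this over all such ordered pairs $(i,j)$, exchanging the names $i$ and $j$ in the first term on the right. Adding the contribution of the edges at $k$ to (\ref{edge}), we obtain
\begin{equation}\label{diff}
S(\G)-S(\G-k)=\sum_{i\sim k}\frac{(d_i-d_k)^2}{d_id_k}
+\sum_{i\sim k}\frac1{d_i}\sum_{\substack{j\sim i\\ j\ne k}}\Big(\frac{d_i}{d_j}-\frac{d_j'}{d_i'}\Big).
\end{equation}
The first sum lies between $0$ and $u_k$, because $|d_i-d_k|\le d_i+d_k$. The inner sum over $j$ has $d_i'=d_i-1$ terms. If it is not empty, then $d_i'\ge d_i/2$. Since also $|d_i'-d_j'|\le|d_i-d_j|+1$, each term satisfies
\[
\Big|\frac{d_i}{d_j}-\frac{d_j'}{d_i'}\Big|
=\Big|\frac{d_i-d_j}{d_j}+\frac{d_i'-d_j'}{d_i'}\Big|
\le2\Big(\frac1{d_i}+\frac1{d_j}\Big)|d_i-d_j|+\frac1{d_i'} .
\]
Hence (\ref{diff}) gives
\[
|S(\G)-S(\G-k)|\le u_k+\sum_{i\sim k}\frac{2u_i+1}{d_i}.
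\]
By (\ref{clique}), the weights $1$ and $(1/d_i)_{i\sim k}$ add up to at most $3$. A second application of the Cauchy--Schwarz inequality yields
\[
\big(S(\G)-S(\G-k)\big)^2\le3u_k^2+3\sum_{i\sim k}\frac{(2u_i+1)^2}{d_i}.
\]
Now sum over $k$. Node $i$ appears in the last sum for exactly $d_i$ values of $k$, so
\[
\sum_k\big(S(\G)-S(\G-k)\big)^2\le3\sum_i\big(u_i^2+(2u_i+1)^2\big)\le27\sum_iu_i^2+6n .
\]
The lemma follows from (\ref{usq}). \qed

\subsection{Proof of Lemma \ref{lem:H}}

If $f$ is uniform, then $p$ is constant and $H(r)=0$, as claimed. Otherwise $\sigma_f>0$, and it suffices to prove that $H(r)=\tau_fr^3-\sigma_fr^5+O(r^6)$.

Let $q=p/(2r)$. Symmetrize (\ref{H}) in $x$ and $y$, as in (\ref{edge}), and substitute $x=z-h/2$, $y=z+h/2$. By periodicity,
\begin{equation}\label{Hsym}
H(r)=\frac12\int_{-r}^r\int_0^1\big(q(y)-q(x)\big)^2\,\frac{f(x)}{q(x)}\,\frac{f(y)}{q(y)}\,dz\,dh .
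\end{equation}
Below, $f$ and its derivatives are evaluated at $z$ unless another argument is shown. Averaging the cubic Taylor polynomial of $f$ at $z$ over $[z+s-r,z+s+r]$ gives, for $|s|\le r$,
\[
q(z+s)=f+sf'+\Big(\frac{s^2}{2}+\frac{r^2}{6}\Big)f''+\frac{s^3+sr^2}{6}f'''+O(r^4).
\]
Since $f$ is bounded away from zero, it follows that
\[
q(y)-q(x)=hf'+\Big(\frac{h^3}{24}+\frac{hr^2}{6}\Big)f'''+O(r^4),\qquad
\frac{f(z+s)}{q(z+s)}=1-\frac{r^2f''}{6f}+O(r^3).
\]
The integrand of (\ref{Hsym}) is therefore
\[
h^2(f')^2+\Big(\frac{h^4}{12}+\frac{h^2r^2}{3}\Big)f'f'''-\frac{h^2r^2}{3}\,\frac{(f')^2f''}{f}+O(r^5),
\]
and integration gives
\[
H(r)=\frac{r^3}{3}\int_0^1(f')^2+r^5\left(\frac{23}{180}\int_0^1f'f'''-\frac19\int_0^1\frac{(f')^2f''}{f}\right)+O(r^6).
\]
Integrating by parts on the circle,
\[
\int_0^1f'f'''=-\int_0^1(f'')^2,\qquad
\int_0^1\frac{(f')^2f''}{f}=\frac13\int_0^1\frac{(f')^4}{f^2}.
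\]
So the coefficient of $r^5$ is $-\sigma_f$. \qed

\end{document}
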